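# The price of submodular penalty in covering and facility location problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a *covering problem with submodular penalty*, one serves a subset of the clients and pays a monotone submodular function of the rejected ones. Li, Du, Xiu and Xu [22] turned any LP-based $\alpha$-approximation for the underlying problem into a $(1-e^{-1/\alpha})^{-1}$-approximation for this version. We identify the loss that the penalty itself causes, problem by problem. It is a number $\Gamma$, the *nesting ratio*, whose definition involves no penalty.

First, any $\beta$-approximation for *linear* penalty, LP-based or not, yields a $(1+\varepsilon)\beta^2\Gamma$-approximation for submodular penalty. Second, if the problem is closed under disjoint copies, then any ratio below $\Gamma$ requires exponentially many value queries. Under the Unique Games Conjecture, such a ratio is also NP-hard for explicit coverage penalties. Hence $\Gamma$ is the exact approximation threshold of every such problem whose linear-penalty version has a PTAS.

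Third, for metric facility location we determine all pairs of factors on the opening and penalty costs that are achievable with a constant factor on the connection cost. In ultrametrics the threshold is exactly $4/3$. We do not determine the single-factor threshold in general metrics.

**Keywords:** Approximation algorithm · Covering problem · Facility location problem · Submodular function · Hardness of approximation

## 1 Introduction

Covering models with rejection let a planner decline the clients that are too expensive to serve. A central example is the metric *facility location problem* (FLP). Its approximability is now settled: the lower bound $1.463\ldots$ of Guha and Khuller [16] is matched by the algorithms of OpenAI [23] and Hajiaghayi et al. [17]. Much less is known once the rejected clients are charged jointly, through a submodular function.

We study the following model. An instance of a *covering problem* $\Pi$ has a finite set $\mathcal D$ of clients and a nondecreasing function $g:2^{\mathcal D}\to\mathbb R_+$ with $g(\emptyset)=0$. Here $g(A)$ is the least cost of a solution serving $A$. In the version with *submodular penalty*, we are also given a nondecreasing submodular function $P$ with $P(\emptyset)=0$, and we minimize
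$$g(A)+P(\mathcal D\setminus A).$$
Unless stated otherwise, $P$ is accessed through a value oracle. The penalty is *linear* if $P(S)=\sum_{j\in S}p_j$. It is a *coverage* penalty if $P(S)$ is the total weight of the groups that meet $S$, for an explicit list of weighted groups of clients. When $g$ is the opening plus connection cost of the FLP, we obtain the *facility location problem with submodular penalty* (FLPSP).

We call $\Pi$ *closed under copies* if $N$ disjoint copies of any fixed instance, with their service costs added, form an instance that can be written down in time polynomial in $N$. For the FLP, it suffices to place the copies far apart.

Facility location with linear penalty was introduced by Charikar et al. [7], and Byrka and Lewandowski [4] gave a $1.488$-approximation for it. The FLPSP was introduced by Hayrapetyan et al. [18], and Chudak and Nagano [8] studied its convex relaxation. The best published ratio that we know of is $2$, due to Li et al. [22]. Extending a scheme of Geunes et al. [13], the same paper proves the general bound $(1-e^{-1/\alpha})^{-1}$ for problems with a suitable LP-based $\alpha$-approximation. This bound has been beaten for particular problems, such as prize-collecting forests [1].

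This leaves three questions. What is the best ratio for a given covering problem? Is a small integrality gap needed at all? Is submodular penalty provably harder than linear penalty, as suggested in [22]? Our answers rest on one definition.

**Definition 1.1** For a random set $T\subseteq\mathcal D$, let $\mathcal D_t=\{j:\Pr[j\in T]\ge t\}$. The *nesting ratio* $\Gamma(g)$ is the least $\rho\ge1$ such that every random set $T$ satisfies
$$\int_{1-1/\rho}^{1} g(\mathcal D_t)\,dt\ \le\ \mathbb E[g(T)]. \tag{1.1}$$
We write $\Gamma(\Pi)$ for the supremum of $\Gamma(g)$ over the instances of $\Pi$.

Our results are the following.

(i) An $\alpha$-approximation for $\Pi$ and a $\beta$-approximation for its linear-penalty version give a $(1+\varepsilon)\alpha\beta\,\Gamma(\Pi)$-approximation for submodular penalty. One can always take $\alpha=\beta$ (Theorem 2.3).

(ii) Suppose that $\Pi$ is closed under copies. Then every ratio below $\Gamma(\Pi)$ needs exponentially many value queries. Under the Unique Games Conjecture (UGC), it is also NP-hard for coverage penalties. So a single algorithm is optimal for all such problems whose linear-penalty version has a PTAS (Theorem 3.5).

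(iii) We have $\Gamma(g)=1$ exactly when $g$ is submodular. For subadditive service costs, $\Gamma(\Pi)$ is finite exactly when the configuration LP has bounded integrality gap. The largest nesting ratio of a subadditive function on $n$ clients is $(1+o(1))\ln n/\ln\ln n$ (Theorem 2.4).

(iv) For the FLPSP in the value oracle model, factors $\gamma_f$ on the opening cost and $\gamma_p$ on the penalty are achievable with some constant factor on the connection cost if and only if
$$\gamma_f+\left(2^k-1-\tfrac k2\right)\gamma_p\ \ge\ 2^k\qquad\text{for all integers }k\ge0 \tag{1.2}$$
(Theorem 4.4). In ultrametrics, where linear penalty can be handled exactly, the threshold is $4/3$ (Corollary 4.5).

The bounds in (i) and (ii) need not meet when the linear-penalty version is itself hard to approximate. In particular, we do not improve the single factor $2$ for the FLPSP in general metrics. A proof of the UGC has been announced in [24]; we keep it as an explicit assumption.

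Several of our tools come from earlier work. Turning the gap of a relaxation into an oracle lower bound follows the symmetry-gap method of Vondrák [27]. Ene et al. [11] related that method to Unique Games hardness for multiway partitioning. Kumar et al. [21] showed that LP gaps give the thresholds of strict monotone constraint problems under the UGC. In our setting $g$ is an arbitrary monotone function, with no bound on arity and no prescribed LP. The hidden-set matroids of Section 3.1 are of the kind used in [14, 25], and the junta argument of Section 3.2 follows [9, 19]. Section 2 uses approximate separation as in [5]. Section 4 borrows filtering and the two-coloring of a nearest-neighbor forest from Charikar et al. [6].

The nesting ratio differs from the submodularity gap of Böhm et al. [3], which is unbounded for the FLP. Submodular *opening* costs lead to a different problem, treated by Elmachtoub et al. [10].

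Section 2 gives the algorithm and estimates $\Gamma$. Section 3 proves the matching lower bounds, and Section 4 treats the FLPSP.

Throughout, $n=|\mathcal D|$ and $p(S)=\sum_{j\in S}p_j$. In algorithmic statements, costs and penalties are integers of polynomial bit length after a common scaling. The lower bounds on queries also apply to the expected cost of randomized algorithms.

## 2 Algorithmic scheme for covering problems with submodular penalty

### 2.1 A reduction from submodular to linear penalty

Let $Q=\{p\ge0:\ p(S)\le P(S)\ \ \forall S\subseteq\mathcal D\}$. For $z\in[0,1]^{\mathcal D}$, the Lovász extension of $P$ is
$$\widehat P(z)=\int_0^1P(\{j:z_j>\theta\})\,d\theta=\max_{p\in Q}\ p\cdot z. \tag{2.1}$$
The equality is standard, and separation over $Q$ takes polynomial time [15].

We note that $\Gamma(g)\le 2n$. Indeed, for $a=1-1/(2n)$, the set $T$ contains $\mathcal D_a$ with probability at least $1/2$, so $g(\mathcal D_a)\le2\,\mathbb E[g(T)]$. The left side of (1.1) is continuous and nonincreasing in $\rho$, so the least $\rho$ in Definition 1.1 exists.

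Assume that we have two deterministic polynomial-time subroutines. The first serves any prescribed set $A$ at cost at most $\alpha g(A)$. The second is a $\beta$-approximation for linear penalty. The second provides the first with $\alpha=\beta$, by using huge penalties on $A$ and zero penalties elsewhere. We write $(T,c)$ for a solution that serves $T$ at service cost $c\ge g(T)$.

**Algorithm 2.1**

Perform Steps 1–3 for $\lambda=(1+\varepsilon)^i/(2\alpha n)$, $i=0,1,\dots$, up to the first value above $\beta P(\mathcal D)$. Return the cheapest solution found.

STEP 1. Run the ellipsoid method on
$$K_\lambda=\{p\in Q:\ c+p(\mathcal D\setminus T)\ge\lambda\ \text{ for all solutions }(T,c)\}.$$
At a point $p\notin Q$, use a violated inequality of $Q$. At a point $p\in Q$, run the $\beta$-approximation with penalties $p$. If its output $(T,c)$ has $c+p(\mathcal D\setminus T)<\lambda$, record it and use its inequality. Otherwise abandon this $\lambda$.

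STEP 2. Find a distribution over the recorded solutions $(T,c)$ that minimizes $\mathbb E[c]+\widehat P(z)$, where $z_j=\Pr[j\notin T]$.

STEP 3. For each of the at most $n+1$ distinct sets $\mathcal D_t$ of this distribution, serve $\mathcal D_t$ by the $\alpha$-approximation and reject the other clients.

**Lemma 2.2** *If $\lambda>\beta\,\mathrm{OPT}$, then $\lambda$ is not abandoned, and Step 2 finds a distribution with $\mathbb E[c]+\widehat P(z)<\lambda$.*

Proof: For $p\in Q$, the optimum with linear penalties $p$ is at most $\mathrm{OPT}$. So every queried point is cut off, and the ellipsoid method declares $K_\lambda$ empty after polynomially many steps. The same run is valid for the polytope defined by $Q$ and the recorded inequalities alone, so that polytope is empty too. By (2.1) and the minimax theorem,
$$\min\ \big(\mathbb E[c]+\widehat P(z)\big)=\max_{p\in Q}\ \min_{(T,c)\text{ recorded}}\big(c+p(\mathcal D\setminus T)\big)<\lambda .$$
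The minimization is a linear program with a polynomial-time separation oracle, so it can be solved in polynomial time [15]. □

**Theorem 2.3** *For every fixed $\varepsilon>0$, Algorithm 2.1 runs in polynomial time and returns a solution of cost at most $(1+\varepsilon)\alpha\beta\,\Gamma(g)\,\mathrm{OPT}$.*

Proof: Consider the first $\lambda>\beta\,\mathrm{OPT}$. Put $\rho=\Gamma(g)$, and draw $t$ uniformly from $[1-1/\rho,1]$. By (1.1),
$$\mathbb E_t[g(\mathcal D_t)]\le\rho\,\mathbb E[g(T)]\le\rho\,\mathbb E[c].$$
Since $\mathcal D\setminus\mathcal D_t=\{j:z_j>1-t\}$, (2.1) gives $\mathbb E_t[P(\mathcal D\setminus\mathcal D_t)]\le\rho\widehat P(z)$. By Lemma 2.2, some solution of Step 3 costs less than $\alpha\rho\lambda$.

If $\mathrm{OPT}\ge1$, then $\lambda\le(1+\varepsilon)\beta\,\mathrm{OPT}$ and the claim follows. If $\mathrm{OPT}=0$, then $\alpha\rho\lambda\le1$, so the cost is $0$ by integrality. □

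### 2.2 Estimates of the nesting ratio

We call $g$ *subadditive* if $g(A\cup B)\le g(A)+g(B)$ for all $A,B$. This holds whenever two solutions can be united. The *configuration LP* of a set $A$ is
$$g^*(A)=\min\Big\{\sum_T x_T\,g(T):\ \sum_{T\ni j}x_T\ge1\ \ \forall j\in A,\ \ x\ge0\Big\}.$$
Its integrality gap is $\kappa(g)=\max_A g(A)/g^*(A)$, where $0/0=1$.

**Theorem 2.4**

*(1) $\Gamma(g)=1$ if and only if $g$ is submodular.*

*(2) If $g$ is subadditive and $\kappa=\kappa(g)$, then*
$$\frac{\kappa}{1+\ln\kappa}\ \le\ \Gamma(g)\ \le\ \frac1{1-e^{-1/\kappa}}.$$

*(3) The supremum of $\Gamma(g)$ over subadditive $g$ on $n$ clients is $(1+o(1))\ln n/\ln\ln n$.*

Proof: (1) For $\rho=1$, the left side of (1.1) is the Lovász extension of $g$ at the vector of marginals of $T$. If $g$ is submodular, this extension is convex and (1.1) is Jensen's inequality. Conversely, if $T$ is uniform on $\{A,B\}$, then (1.1) with $\rho=1$ reads $g(A\cup B)+g(A\cap B)\le g(A)+g(B)$.

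(2) The upper bound is the calculation of [13, 22]. The law of $T$, divided by $t$, is feasible for $g^*(\mathcal D_t)$. Hence $g(\mathcal D_t)\le\kappa\,\mathbb E[g(T)]/t$, and we integrate from $e^{-1/\kappa}$ to $1$.

For the lower bound, assume $\kappa>1$. Let $A$ attain $\kappa$, and let $x$ be optimal for $g^*(A)$. Select each set $S$ independently with probability $1-\kappa^{-x_S}\le x_S\ln\kappa$, and let $T$ be the union of the selected sets. Subadditivity gives $\mathbb E[g(T)]\le g^*(A)\ln\kappa$. Each $j\in A$ is missed with probability at most $1/\kappa$, so $A\subseteq\mathcal D_t$ for $t\le1-1/\kappa$. Thus (1.1) implies
$$\Big(\frac1{\Gamma(g)}-\frac1\kappa\Big)\,\kappa\, g^*(A)\le g^*(A)\ln\kappa,$$
which is the claim.

(3) Let $\rho\ge2$, $m=\lceil\ln n/\ln\rho\rceil$ and $A=\mathcal D_{1-1/\rho}$. Each $j\in A$ lies in $T$ with probability at least $1/2$, so $g(\{j\})\le2\,\mathbb E[g(T)]$. Serve $m$ independent samples of $T$, and then serve each remaining client of $A$ separately. The expected number of remaining clients is at most $n\rho^{-m}\le1$. Hence $g(A)\le(m+2)\,\mathbb E[g(T)]$, and (1.1) holds whenever $\rho\ge m+2$. Some $\rho=(1+o(1))\ln n/\ln\ln n$ satisfies this condition.

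For the reverse inequality, by (2) it suffices to find instances with $\kappa\ge(1-o(1))\ln n$. The usual random set cover instance does this. Take $M=\lceil\ln^4n\rceil$ unit-cost sets, each containing each client independently with probability $1/\ln n$. With high probability, every client lies in $(1-o(1))M/\ln n$ or more sets, so $g^*(\mathcal D)\le(1+o(1))\ln n$. For fixed $\delta\in(0,1)$ and large $n$, a given family of $\lfloor(1-\delta)\ln^2n\rfloor$ sets covers $\mathcal D$ with probability at most $\exp(-n^{\delta/2})$. There are only $\exp(O(\ln^3 n))$ such families, so $g(\mathcal D)\ge(1-\delta)\ln^2n$ with high probability. □

## 3 Matching lower bounds for covering problems

Both lower bounds start from the same finite object.

**Definition 3.1** A *certificate* for $(\mathcal D,g)$ consists of:

- a chain $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_L\subseteq\mathcal D$;
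- weights $w_1,\dots,w_L\ge0$ with $g(A_\ell)\ge w_1+\dots+w_\ell$ for every $\ell$;
- a list of sets $T_1,\dots,T_q\subseteq\mathcal D$, with repetitions allowed.

For $T$ uniform on this list, we put
$$z_\ell=\max_{j\in A_\ell}\Pr[j\notin T],\qquad G=\mathbb E[g(T)],\qquad Z=\sum_\ell w_\ell z_\ell,\qquad W=\sum_\ell w_\ell .$$

Think of paying $w_\ell$ as soon as one client of $A_\ell$ is rejected. Then every solution costs at least $W$, while $G+Z$ is a fractional value. We will hide an integral solution of cost about $G+Z$ per copy among many copies of the instance.

**Lemma 3.2** *If $1\le\rho<\Gamma(g)$, then there is a certificate with $\rho(G+Z)<W$.*

Proof: Let $a=1-1/\rho$, and let $T$ violate (1.1). Let $s_1>\dots>s_L$ be the distinct marginals of $T$ that exceed $a$. Put $A_\ell=\mathcal D_{s_\ell}$ and $w_\ell=g(A_\ell)-g(A_{\ell-1})$. Then $z_\ell=1-s_\ell$, and
$$G<\int_a^1g(\mathcal D_t)\,dt=\sum_\ell w_\ell(s_\ell-a)=\frac W\rho-Z .$$
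With the chain and weights fixed, $G$ and $Z$ are continuous in the law of $T$. So we may make this law rational, and hence uniform on a list. □

### 3.1 Penalties given by a value oracle

**Lemma 3.3** *Fix a certificate and integers $m\ge2$ and $k\ge m^3n^2$. Let $N=mk$ and $\tau=k/(m^2n)$. In each of $N$ copies of the instance, draw an independent sample of $T$. There is a penalty function, depending on the samples, that is a nonnegative combination of matroid rank functions and has the following properties.*

*(1) Serving exactly the sampled sets incurs penalty at most $N(Z+2W/m)$.*

*(2) Every algorithm that makes at most $e^\tau-1$ value queries has expected total cost at least $(1-2/m)NW$, whatever its running time.*

Proof: Let $H$ be the set of clients, over all copies, that lie outside the sampled sets. Let $E_\ell$ be the union of the $N$ copies of $A_\ell$, and put $k_\ell=\lceil(z_\ell+1/m)k\rceil$. The sets $I\subseteq E_\ell$ with $|I|\le k$ and $|I\cap H|\le k_\ell$ are the independent sets of a laminar matroid. Let $r_\ell$ be its rank function, and define
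$$P^H(S)=m\sum_\ell w_\ell\, r_\ell(S\cap E_\ell),\qquad P^0(S)=m\sum_\ell w_\ell\min\{|S\cap E_\ell|,\,k\}.$$
The penalty of the lemma is $P^H$. Since $r_\ell(H\cap E_\ell)\le k_\ell\le(z_\ell+2/m)k$, we obtain (1).

For (2), we first show that every solution is expensive under $P^0$. Let $S$ be its rejected set, and let $\ell\ge0$ be the largest index with $|S\cap E_\ell|<k$. At least $N-k$ copies serve all of $A_\ell$. Each index $i>\ell$ contributes $Nw_i$ to $P^0(S)$. So the total cost is at least
$$(N-k)\sum_{i\le\ell}w_i+N\sum_{i>\ell}w_i\ \ge\ (1-1/m)NW. \tag{3.1}$$

Next we show that $P^H$ and $P^0$ are hard to tell apart. Fix $S$ and $\ell$, and fix $I\subseteq S\cap E_\ell$ of size $\min\{|S\cap E_\ell|,k\}$. If $|I\cap H|\le k_\ell$, then $I$ is independent and the $\ell$-th terms of $P^H(S)$ and $P^0(S)$ agree.

The variable $|I\cap H|$ is a sum of independent contributions, one from each copy, and its mean is at most $z_\ell k$. The contributions lie in ranges $[0,b_c]$ with $b_c\le n$ and $\sum_c b_c\le k$, so $\sum_c b_c^2\le nk$. Hoeffding's inequality gives
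$$\Pr[\,|I\cap H|>k_\ell\,]\le\exp\Big(-\frac{2(k/m)^2}{nk}\Big)=e^{-2\tau}.$$
As $L\le n$, we get $\Pr[P^H(S)\ne P^0(S)]\le ne^{-2\tau}$.

Now fix the coins of the algorithm and run it against $P^0$. Its queries and its final rejected set form at most $e^\tau$ sets, none of which depends on $H$. Since $\tau\ge mn$, the two penalties agree on all these sets with probability at least $1-ne^{-\tau}\ge1-1/m$. In that event, the run against $P^H$ is identical and its cost obeys (3.1). This proves (2). □

### 3.2 Explicit coverage penalties

We use two known results. The first is the following equivalent form of the UGC, due to Khot and Regev [19]; see also [2]. A *game* is a bipartite multigraph $(U,V,E)$ in which all vertices of $U$ have the same degree, with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\sigma:U\cup V\to[R]$ satisfies $e=uv$ if $\pi_e(\sigma(u))=\sigma(v)$.

*UGC.* For every $\zeta>0$ there is $R$ such that it is NP-hard to distinguish the following cases.

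- YES: some labeling satisfies all edges incident to some $U'\subseteq U$ with $|U'|\ge(1-\zeta)|U|$.
- NO: every labeling satisfies at most a $\zeta$ fraction of the edges.

For the second result, let $\mu_p$ be the law of a subset of $[R]$ that contains each element independently with probability $p$. If a family $\mathcal A\subseteq2^{[R]}$ is closed under supersets, then $\mu_p(\mathcal A)$ is nondecreasing in $p$. Russo's formula and Friedgut's theorem [12] give the following statement, as used in [9, 19].

*Junta approximation.* For all $\delta,\xi>0$ there is an integer $J\ge1$, independent of $R$, with this property. Let $\mathcal A$ be closed under supersets, and let $I\subseteq[\delta,1-\delta]$ be an interval of length $\delta$. Then there are $p\in I$ and a family $\mathcal A'$ determined by at most $J$ coordinates such that $\mu_p(\mathcal A\triangle\mathcal A')\le\xi$.

**Lemma 3.4** *Fix a certificate and $\eta\in(0,1)$. Under the UGC, given $N$ copies of the instance and a coverage penalty, it is NP-hard to distinguish the following cases.*

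*(1) Some solution serves all clients in at most $\eta N$ exceptional copies, serves each $T_i$ in a $1/q$ fraction of the other copies, and has penalty at most $N(Z+\eta W)$.*

*(2) Every solution has total cost at least $(1-\eta)NW$.*

Proof: Choose a rational $\delta\in(0,\eta/4]$. Put $\theta=\delta/n$ and $\xi=\theta\delta/8$, and let $J$ be given by the junta approximation. Start from a game with $\zeta<\delta/J^2$, and let $p_\ell=\min\{1,z_\ell+4\delta\}$.

*Construction.* Make one copy $(u,x)$ for every $u\in U$ and $x\in[q]^R$, so that $N=|U|q^R$. Client $j$ of this copy is denoted $(u,x,j)$ and has the *pattern*
$$X_j(x)=\{r\in[R]:\ j\notin T_{x_r}\}.$$
For every $v\in V$, $\ell\in[L]$ and $Y\subseteq[R]$, create a group of weight
$$Nw_\ell\,\frac{\deg v}{|E|}\,\mu_{p_\ell}(Y).$$
It contains the clients $(u,x,j)$ such that $j\in A_\ell$ and $\pi_e(X_j(x))\subseteq Y$ for some edge $e=uv$. The construction has polynomial size.

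*The YES case.* Serve $T_{x_{\sigma(u)}}$ in the copy $(u,x)$ if $u\in U'$, and serve all clients otherwise. A rejected client $(u,x,j)$ has $u\in U'$ and $\sigma(u)\in X_j(x)$. Hence every group $(v,\ell,Y)$ containing it has $\sigma(v)\in Y$. The penalty is therefore at most $N\sum_\ell w_\ell p_\ell\le N(Z+\eta W)$, and (1) holds.

*The NO case.* Fix any solution. For $u\in U$, let $\ell(u)\ge0$ be the largest $\ell$ such that each $j\in A_\ell$ is rejected in less than a $\theta$ fraction of the copies $(u,\cdot)$. At least a $1-\delta$ fraction of these copies serve all of $A_{\ell(u)}$. Hence
$$\text{service cost}\ \ge\ (1-\delta)N\sum_\ell w_\ell\Pr_u[\ell\le\ell(u)]. \tag{3.2}$$

Fix $\ell$. Let $\mathcal A_u$ consist of all supersets of patterns of rejected clients $(u,x,j)$ with $j\in A_\ell$. For uniform $x$, the pattern $X_j(x)$ has law $\mu_{\Pr[j\notin T]}$, and $\Pr[j\notin T]\le z_\ell$. Therefore
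$$\mu_{z_\ell}(\mathcal A_u)\ge\theta\qquad\text{whenever }\ell>\ell(u).$$
The group $(v,\ell,Y)$ is paid for exactly when $Y$ lies in
$$\mathcal B_v=\bigcup_{e=uv}\pi_e(\mathcal A_u).$$
This family is also closed under supersets. Call an edge $e=uv$ *bad* if $\ell>\ell(u)$ and $\mu_{p_\ell}(\mathcal B_v)\le1-\delta$.

We claim that at most a $\delta$ fraction of the edges are bad. If $p_\ell=1$, no edge is bad, because $\ell>\ell(u)$ implies $[R]\in\mathcal B_v$. So assume $p_\ell<1$. Approximate each $\mathcal A_u$ by a junta $\mathcal A'_u$ at a bias $b_u\in[z_\ell+\delta,z_\ell+2\delta]$. Approximate each $\mathcal B_v$ by a junta $\mathcal B'_v$ at a bias $b_v\in[z_\ell+2\delta,z_\ell+3\delta]$. Let $C_u$ and $C_v$ be the coordinate sets of these juntas.

Consider a bad edge $e=uv$. Since $b_u\le b_v$, we can couple $X\sim\mu_{b_u}$ and $Y\sim\mu_{b_v}$ so that $\pi_e(X)\subseteq Y$, independently over the coordinate pairs $(r,\pi_e(r))$. The event $\{X\in\mathcal A_u,\ Y\notin\mathcal B_v\}$ is then impossible.

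Suppose that $\pi_e(C_u)\cap C_v=\emptyset$. Then the events $X\in\mathcal A'_u$ and $Y\notin\mathcal B'_v$ are independent. So the impossible event has probability at least
$$(\theta-\xi)(\delta-\xi)-2\xi\ \ge\ \theta\delta-4\xi\ >\ 0,$$
a contradiction. Thus $\pi_e(C_u)$ meets $C_v$ on every bad edge. Label each vertex by a uniform element of its coordinate set, or arbitrarily if that set is empty. Each bad edge is satisfied with probability at least $1/J^2$. The fraction of bad edges is therefore at most $J^2\zeta<\delta$, as claimed.

The endpoint in $U$ of a uniform edge is uniform. Summing over $\ell$, we obtain
$$\text{penalty}\ \ge\ (1-\delta)N\sum_\ell w_\ell\big(\Pr_u[\ell>\ell(u)]-\delta\big).$$
Together with (3.2), the total cost is at least $(1-\delta)^2NW\ge(1-\eta)NW$. □

### 3.3 The approximation threshold

We can now prove the main result.

**Theorem 3.5** *Let $\Pi$ be a covering problem closed under copies, and let $1\le\rho<\Gamma(\Pi)$.*

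*(1) Every $\rho$-approximation algorithm for $\Pi$ with submodular penalty makes exponentially many value queries, in the number of clients, on an infinite family of instances. This holds even with randomization and unlimited computation.*

*(2) Under the UGC, it is NP-hard to approximate $\Pi$ with coverage penalty within $\rho$.*

*If moreover $\Gamma(\Pi)<\infty$ and the linear-penalty version of $\Pi$ has a PTAS, then Algorithm 2.1 achieves $\Gamma(\Pi)+\varepsilon$ for every $\varepsilon>0$. In that case $\Gamma(\Pi)$ is the exact approximation threshold.*

Proof: Take an instance with $\Gamma(g)>\rho$, and take the certificate of Lemma 3.2.

(1) In Lemma 3.3, the expected optimum is at most $N(G+Z+2W/m)$. A $\rho$-approximation within the query bound of that lemma would give
$$(1-2/m)W\le\rho\,(G+Z+2W/m).$$
This fails for a large constant $m$. With $m$ and $n$ fixed and $k\to\infty$, the exponent $\tau$ is linear in the number $nN$ of clients.

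(2) In the first case of Lemma 3.4, the optimum is at most $N(G+Z+\eta g(\mathcal D)+\eta W)$. For small $\eta$, this is less than $(1-\eta)NW/\rho$.

The last statement is Theorem 2.3 with $\alpha=\beta$ close to $1$. □

By Theorem 2.4(1), a problem closed under copies has no PTAS with submodular penalty unless all its service costs are submodular. The other two parts of that theorem give the following.

**Corollary 3.6** *The following statements hold in the value oracle model.*

*(1) Let $\Pi$ be closed under copies and have subadditive service costs. Then $\Pi$ with submodular penalty has a constant-factor approximation if and only if the linear-penalty version has one and $\kappa(g)$ is bounded on $\Pi$.*

*(2) For arbitrary subadditive service costs, given an oracle that solves the linear-penalty version exactly, the best polynomial-time ratio on $n$ clients is $\Theta(\log n/\log\log n)$.*

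Proof: Part (1) and the upper bound in (2) follow from Theorems 2.3, 2.4 and 3.5. For the lower bound in (2), Theorem 2.4(3) and Lemma 3.2 give a certificate on $n$ clients with $W/(G+Z)=\Omega(\log n/\log\log n)$. Apply Lemma 3.3 with $m=n$ and $k=n^6$. The resulting instance has $n^8$ clients, and at most $e^{n^3}-1$ queries leave a ratio of $\Omega(\log n/\log\log n)$. □

So a bounded integrality gap, which the framework of [22] assumes, is also necessary.

## 4 Optimal opening–penalty trade-off for the FLPSP

Let $\mathcal F$ be the set of facilities, with opening costs $f_i$. Let $d$ be a metric on $\mathcal F\cup\mathcal D$, where distinct points may be at distance zero. It is an *ultrametric* if $d(x,z)\le\max\{d(x,y),d(y,z)\}$ for all $x,y,z$.

A *$(\gamma_f,\gamma_c,\gamma_p)$-approximation* returns a solution of total cost at most $\gamma_fF'+\gamma_cC'+\gamma_pP'$, for every feasible solution with opening, connection and penalty costs $F',C',P'$. The factors are positive rational constants. We use a weighted form of the convex relaxation of [8], which the ellipsoid method solves in polynomial time:
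$$\begin{aligned}\min\quad&\gamma_f\sum_if_iy_i+\gamma_c\sum_{i,j}d(i,j)x_{ij}+\gamma_p\widehat P(z)\\ \text{s.t.}\quad&\sum_ix_{ij}+z_j=1,\qquad 0\le x_{ij}\le y_i,\qquad z_j\ge0 .\end{aligned}\tag{4.1}$$

Put $s_j=1-z_j$. For $0<t\le s_j$, let $h_j(t)$ be the least radius of a ball around $j$ whose $y$-mass is at least $t$. Since $x_{ij}\le y_i$,
$$\int_0^{s_j}h_j(t)\,dt\le\sum_id(i,j)x_{ij}. \tag{4.2}$$

The framework of [22] scales $y$ by $1/t$ in order to serve the clients with $s_j\ge t$. In a metric, all thresholds in a range $(a,b]$ with $b\le2a$ can share the single scaling $1/b$, provided that the threshold also decides *which* facility opens. The algorithm below has a parameter $\gamma\in(1,2]$. We set $\omega=2$ for a general metric and $\omega=1$ for an ultrametric.

**Algorithm 4.1**

STEP 1. Compute an optimal solution $(x,y,z)$ of (4.1). Cut the interval $(1-1/\gamma,1]$ into *blocks* at the powers of $1/2$.

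STEP 2. Draw $t$ uniformly from $(1-1/\gamma,1]$, and reject the clients with $s_j<t$. Let $(a,b]$ be the block containing $t$. If no client has $s_j>a$, open nothing and stop.

STEP 3. Scan the clients with $s_j>a$ in nondecreasing order of $r_j=h_j(a)$. Make $j$ a *center* unless an earlier center lies within distance $\omega r_j$ of it. Put each facility in the *cell* of its nearest center. Break ties independently of $t$.

STEP 4. For each center $c$, order the facilities of its cell by distance from $c$. Lay them out in this order as consecutive intervals of lengths $y_i$, starting at $0$ and closed on the right. Let $i_c(u)$ be the facility whose interval contains $u$, if there is one.

STEP 5. If there are at least two centers, join each to its nearest other center, breaking ties by a fixed order on pairs. Color the resulting forest properly with two colors. Switch *off* at most one color, choosing each with probability $1-a/b\le1/2$. The other centers are *on*.

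STEP 6. Draw $u$ uniformly from $(0,a]$. Open $i_c(u)$ for each center $c$ that is on. Open $i_c(t)$, if it exists, for each center $c$ that is off. Connect each unrejected client to its nearest open facility.

Distinct centers satisfy
$$d(c,c')>\omega\max\{r_c,r_{c'}\}. \tag{4.3}$$
Hence every facility within distance $r_c$ of $c$ lies in the cell of $c$. For $u\le a$, the facility $i_c(u)$ therefore exists and is within distance $r_c$ of $c$.

**Lemma 4.2** *Conditioned on $t\in(a,b]$, each facility $i$ opens with probability at most $y_i/b$.*

Proof: A center is on with probability $a/b$, and then it uses a uniform position in $(0,a]$. Otherwise it uses the position $t$, which is uniform in $(a,b]$. So its position is uniform in $(0,b]$. Facility $i$ lies in one cell only, where it occupies an interval of length $y_i$. □

**Lemma 4.3** *Conditioned on $t$, every client $j$ with $s_j\ge t$ is connected, at expected cost at most $7h_j(t)$. In an ultrametric, its cost is always at most $h_j(t)$.*

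Proof: Write $h=h_j(t)$. By Step 3, there is a center $c$ with $r_c\le r_j\le h$ and $d(j,c)\le\omega h$. Let $B$ be the set of facilities within distance $h$ of $j$, so that $y(B)\ge t$. We treat a general metric first. There, all of $B$ lies within distance $3h$ of $c$.

Case 1. The center $c$ is on. Then $d(j,i_c(u))\le 2h+r_c\le3h$.

Case 2. The center $c$ is off, and $B$ lies in its cell. Since $y(B)\ge t$, the facility $i_c(t)$ exists and is within distance $3h$ of $c$. So it is within distance $5h$ of $j$.

Case 3. The center $c$ is off, and some $i\in B$ lies in another cell. The center of that cell is within distance $d(i,c)\le3h$ of $i$. So the nearest other center $c'$ of $c$ has $d(c,c')\le6h$. It has the opposite color and is therefore on. By (4.3), $r_{c'}\le3h$. Thus an open facility lies within distance $2h+6h+3h=11h$ of $j$.

Case 1 has probability at least $1/2$, so the expected cost is at most $(3h+11h)/2=7h$.

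In an ultrametric we have $d(j,c)\le h$, and each sum of distances above becomes a maximum. In Case 3 this gives $d(c,c')\le h$, and (4.3) gives $r_{c'}\le h$. So the cost is at most $h$ in all three cases. □

**Theorem 4.4** *Let $\gamma=\min\{\gamma_p,2\}$.*

*(1) If (1.2) holds, then the FLPSP has a deterministic polynomial-time $(\gamma_f,7\gamma,\gamma_p)$-approximation. In ultrametrics it has a $(\gamma_f,\gamma,\gamma_p)$-approximation.*

*(2) If (1.2) fails, then for every constant $\gamma_c$, a $(\gamma_f,\gamma_c,\gamma_p)$-approximation needs exponentially many value queries. Under the UGC, it is NP-hard for coverage penalties. Both statements hold already in ultrametrics, and also on the real line.*

Proof: (1) If $\gamma_p\le1$, then (1.2) would give $\gamma_f\ge1+k/2$ for all $k$. So $\gamma\in(1,2]$, and we can run Algorithm 4.1. The threshold $t$ has density $\gamma$.

By (2.1), the expected penalty is at most $\gamma\widehat P(z)$. By Lemma 4.3 and (4.2), the expected connection cost is at most $7\gamma\sum_{i,j}d(i,j)x_{ij}$. In an ultrametric, the factor $7\gamma$ becomes $\gamma$.

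For the opening cost, let $k\ge0$ satisfy $2^{-k-1}\le1-1/\gamma<2^{-k}$. There are $k$ blocks with $b=2a$, and one last block $(1-1/\gamma,2^{-k}]$. By Lemma 4.2, facility $i$ opens with probability at most $y_i$ times
$$\gamma\sum_{(a,b]}\frac{b-a}{b}=\gamma\Big(\frac k2+1-2^k\Big(1-\frac1\gamma\Big)\Big)=2^k-\Big(2^k-1-\frac k2\Big)\gamma .$$
If $\gamma=\gamma_p$, this is at most $\gamma_f$ by (1.2). If $\gamma=2$, then $k=0$ and it equals $1\le\gamma_f$.

So the expected total cost is at most the value of (4.1), with $\gamma_c=7\gamma$ or $\gamma_c=\gamma$ respectively. The outcome depends only on the block, the color switched off, and the positions of $t$ and $u$ among polynomially many breakpoints. We enumerate all outcomes and return the cheapest.

(2) Suppose that (1.2) fails for $k$, and let $M\ge2$ be a large integer. Take a complete binary tree of depth $k$. Place a facility of cost $f=M^{2k+1}$ at each leaf, and place $M^{2\ell}$ clients at each node of depth $\ell$. We need a metric with two properties, for each client at a node $v$ of depth $\ell$:

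- every facility in the subtree of $v$ is at distance at most $2M^{2(k-\ell)}$;
- every other facility is at distance at least $\frac12M^{2(k-\ell+1)}$.

For an ultrametric, give two distinct points distance $M^{2(k-e)}$, where $e$ is the depth of the lowest common ancestor of their nodes. For the line, put the node with binary address $b_1\dots b_\ell$ at position $\sum_{i\le\ell}b_iM^{2(k-i+1)}$.

Serving all clients of a node either uses a facility in its subtree or has connection cost at least $M^{2k+2}/2\ge f$. So serving all clients of depth $\ell$ costs at least $2^\ell f$.

This gives a certificate, whose nonempty chain members we index by $\ell=0,\dots,k$. The $\ell$-th set consists of the clients of depth at most $\ell$. Its weight is $f$ for $\ell=0$, and $2^{\ell-1}f$ for $\ell\ge1$. The list has one set for each leaf, namely the clients on the path from the root to that leaf. Opening the leaf serves this set with opening cost $f$ and connection cost at most $2(k+1)f/M$. Since $z_\ell=1-2^{-\ell}$,
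$$W=2^kf,\qquad Z=\Big(2^k-1-\frac k2\Big)f .$$

Copies can be placed far apart within either class of metrics. Once their mutual distances exceed $g(\mathcal D)$, their service costs add. Because (1.2) fails for $k$, a large $M$ gives
$$\gamma_ff+\gamma_c\frac{2(k+1)f}{M}+\gamma_pZ<W. \tag{4.4}$$
Compare the algorithm with the solution of Lemma 3.3(1). Its guarantee per copy is at most the left side of (4.4) plus $O(1/m)$. For large $m$, this contradicts Lemma 3.3(2) unless the algorithm makes exponentially many queries. In the same way, for small $\eta$, the algorithm would distinguish the two cases of Lemma 3.4. □

Finally, we turn to single factors. On tree metrics, which include ultrametrics, linear penalty can be handled exactly. The cost $\min\{d(i,j),p_j\}$ is nondecreasing in the distance, so the dynamic program of Tamir [26] applies.

**Corollary 4.5** *The following statements hold in the value oracle model. Assuming the UGC and $P\ne NP$, they also hold for coverage penalties.*

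*(1) The FLPSP in ultrametrics has a deterministic $4/3$-approximation, and no smaller constant ratio is achievable in polynomial time.*

*(2) In tree metrics, Algorithm 2.1 achieves the optimal ratio up to an arbitrarily small $\varepsilon$. This ratio lies between $4/3$ and $e/(e-1)$.*

Proof: For $\gamma_f=\gamma_p=4/3$, condition (1.2) reads $2^k\ge2k$, which holds for every integer $k\ge0$. For $\gamma_f=\gamma_p<4/3$, it fails at $k=1$. So Theorem 4.4 gives (1) and the lower bound in (2).

Optimality in (2) follows from Theorem 3.5. The standard LP of the FLP has an integral optimum on trees [20], and its value is at most that of the configuration LP. Hence $\kappa(g)=1$, and Theorem 2.4(2) gives the upper bound. □
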